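# SAGE: Nearly Instance-Optimal Reward Design via Stable Adaptive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select a shaping reward assume that their list of candidates contains a good one. We show how to construct such a list when rewards are weighted sums of $d$ components, the task reward is arbitrary, and training is an approximate black box. Our algorithm, Stable Adaptive Generation (SAGE), returns candidates that compete with every weighting on every task. On every instance, its number of training runs matches a lower bound for all procedures, up to factors $\mathrm{poly}(d,\log(1/\varepsilon))$ in the number of runs and in the accuracy $\varepsilon$. On some instances SAGE needs $\mathrm{poly}(d,\log(1/\varepsilon))$ runs, while every generator guided only by task returns needs $\Omega((4\varepsilon)^{-(d-1)})$. We also determine how many candidates are needed. One per mutually incompatible reward is enough if the training error is about $d$ times smaller than $\varepsilon$, and this factor is optimal up to logarithms.

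## 1 Introduction

Sparse task rewards are hard to optimize, so reinforcement learning (RL) agents are usually trained on shaped rewards. A typical shaped reward is a weighted sum of terms such as speed, posture and energy. The designer learns whether a weighting works by training a policy on it and measuring the task reward.

Zhang et al. (2025) formalize reward design as finding the reward whose trained policy does best on the task. Their algorithm, ORSO, samples $K$ candidates from a generator, for example a Gaussian distribution over weights, and divides the training budget among them. Their formulation assumes that one candidate is nearly optimal, and their implementation resamples heuristically in case none is. No selection rule can repair a bad list. Solving the design problem therefore requires knowing how many candidates are needed and how many training runs it takes to find them.

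There are two difficulties. First, a sparse task reward may be zero on all policies trained so far, and then it gives no direction for the search. Second, training is inexact. A reward can have many nearly optimal policies that differ greatly in other respects, so a candidate that works with one random seed can fail with the next.

We introduce *Stable Adaptive Generation* (SAGE), which chooses new weights from the component returns of earlier runs. Its main step replaces a reward with a *stable* one, whose nearly optimal policies are interchangeable under every other weighting. We prove that its output competes with all weightings (Theorem 4.2) and that its cost is nearly optimal on each instance (Theorem 4.3). The overhead does not depend on the state space, the horizon or the scales of the components. We also identify the training accuracy at which short candidate lists exist (Theorem 4.4 and Proposition 5.2).

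## 2 Preliminaries

**Reinforcement Learning.** Fix a Markov decision process (MDP) and a policy class $\Pi$ that is closed under randomizing between policies at the start of an episode. Let $\mathcal J(\pi)$ be the expected task return. We are given reward components $c_1,\dots,c_d$, with $d\ge2$, and $\Phi(\pi)\in\mathbb R^d$ is the vector of their expected returns. A weight vector $w\neq0$ defines the shaped reward $f_w=\sum_jw_jc_j$, whose return is $w\cdot\Phi(\pi)$. The components may themselves be complete reward functions, such as programs written by a language model.

The set $Q=\Phi(\Pi)$ is convex and unknown. We assume that it is compact with nonempty interior. If the interior is empty, a redundant component can be dropped.

**Notation.** For a convex body $Y$, write $h_Y(a)=\max_{y\in Y}a\cdot y$ and $Y^\circ=\{z:h_Y(z)\le1\}$. The Euclidean unit ball is $B$. The optimal return and the range of $f_w$ are
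$$V(w)=h_Q(w),\qquad R(w)=V(w)+V(-w).$$
We measure suboptimality relative to the range:
$$\operatorname{gap}_w(x)=\frac{V(w)-w\cdot x}{R(w)},\qquad \operatorname{Opt}_\delta(w)=\{x\in Q:\operatorname{gap}_w(x)\le\delta\}.$$
The enlarged body $Q_\delta=Q+\delta(Q-Q)$ has support function $V+\delta R$.

**Training.** A run $\mathrm{Train}(w)$ returns a policy $\pi$ and an estimate $\hat x$ of its component returns. The trainer is *$\eta$-accurate* if, on every run,
$$\Phi(\pi)\in\operatorname{Opt}_\eta(w)\quad\text{and}\quad |z\cdot(\hat x-\Phi(\pi))|\le\eta R(z)\ \text{ for all }z.$$
Within these limits, its answers may be adversarial. A query with $w=0$ may return any policy.

## 3 Method: Reward Generation as Probing a Convex Body

We first make precise the requirement that a list contains a good reward.

**Definition 3.1 (Complete Candidate Set).** A weight $u$ *substitutes* for $w$ if $\operatorname{Opt}_\eta(u)\subseteq\operatorname{Opt}_\varepsilon(w)$. A finite set $U$ is *$(\eta,\varepsilon)$-complete* if every $w\ne0$ has a substitute in $U$.

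Let $\mathcal J_\delta(w)=\inf\{\mathcal J(\pi):\Phi(\pi)\in\operatorname{Opt}_\delta(w)\}$ be the task return that $\delta$-accurate training on $f_w$ guarantees. Then $U$ is complete if and only if
$$\max_{u\in U}\mathcal J_\eta(u)\ \ge\ \sup_{w\ne0}\mathcal J_\varepsilon(w)\qquad\text{for every task reward.}\tag{1}$$
One direction is immediate. For the other, take $f_w$ as the task reward. The maximizing $u$ then has $\mathcal J_\eta(u)\ge V(w)-\varepsilon R(w)$, so it substitutes for $w$.

A complete set thus reduces reward design over all of $\mathbb R^d$ to selection from a finite list.

### 3.1 SAGE: Stable Adaptive Generation

SAGE works with $P=Q_\eta$, which contains every estimate that the trainer can return. Points of $P$ represent achievable behaviors. A point $g\in P^\circ$ represents a trade-off $g\cdot x\le1$ that all behaviors obey. SAGE collects both until the behaviors nearly fill the region allowed by the trade-offs.

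Given $\varepsilon\in(0,1]$, set
$$\theta=\frac{\varepsilon}{100},\quad \kappa=8(d+1),\quad \rho=\kappa d,\quad \beta=\frac1{32d},$$
$$A=d\ln\frac{2\rho^3}{\theta},\quad \alpha=\frac{\beta^2\theta}{2A},\quad \eta=\frac{\alpha}{6\kappa}.\tag{2}$$

**Calibration.** Preliminary runs find affine coordinates in which $B\subseteq P\subseteq\rho B$ (Lemma A.1). For both $Y=P$ and $Y=P^\circ$, training runs then implement an oracle $\mathrm{Max}_Y(a)$ that returns a point of
$$\operatorname{Cap}_Y(a)=\{y\in Y:a\cdot y\ge(1-\alpha)h_Y(a)\}$$
(Lemma A.2).

**Stabilization.** Let $Y$ be one of these two bodies and let $Z=Y^\circ$ be the other. For $z\in Z$ and $y\in Y$, define the slack
$$s(z,y)=1+\theta-z\cdot y\ \ge\theta.$$
Algorithm 1 maintains a point $y$ and $d$ constraints $z_1,\dots,z_d$. It moves $y$ toward a corner where these constraints are tight and independent. An anchor constraint $z_0$ stays nearly tight throughout.

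> **Algorithm 1: Stabilize$(Y,z_0,y)$**
>
> **Require:** $z_0\in Z$ and $y\in Y$ with $z_0\cdot y\ge1-\theta$.
>
> 1. Set $z_j=e_j/\rho$ for $j=1,\dots,d$.
> 2. Set $a_j=z_j/s(z_j,y)$ and $u=\sum_{j=1}^da_j+(A/\theta)z_0$. Let $b_1,\dots,b_d$ be the dual basis, so that $a_i\cdot b_j=\mathbf 1\{i=j\}$.
> 3. *Move.* For each $j$ and $\sigma=\pm1$, let $y'=\mathrm{Max}_Y(u+\sigma\beta a_j)$. If $(u+\sigma\beta a_j)\cdot(y'-y)>2\beta^2$, set $y\leftarrow y'$ and go to line 2.
> 4. *Swap.* For each $j$ and $\sigma=\pm1$, let $z=\mathrm{Max}_Z(y+\sigma b_j/2)$. If $z\cdot(y+\sigma b_j/2)>1+\theta$, set $z_j\leftarrow z$ and go to line 2.
> 5. Return $(u,y)$.

**Reward Generation.** Each round of Algorithm 2 finds a hypothetical behavior $x$ that obeys the known trade-offs but beats the known behaviors under some reward $w$. Either a behavior or a trade-off is then missing. SAGE determines which and adds a stabilized version of it.

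> **Algorithm 2: SAGE**
>
> 1. Calibrate. Set $U=X_P=X_{P^\circ}=\emptyset$.
> 2. Find $w,x\in\mathbb R^d$ with $w\cdot x>1+30\theta$, with $w\cdot y\le1$ for all $y\in X_P$, and with $g\cdot x\le1$ for all $g\in X_{P^\circ}$. If there is no such pair, return $U$.
> 3. For $(Y,a)=(P,w)$ and $(Y,a)=(P^\circ,x)$, compute $y^0=\mathrm{Max}_Y(a)$ and $m=a\cdot y^0$. Keep the case with the larger $m$.
> 4. Let $(u,y)=\mathrm{Stabilize}(Y,(1-\alpha)a/m,y^0)$.
> 5. Add $y$ to $X_Y$. If $Y=P$, add $u$ to $U$. Go to line 2.

Line 2 requires no training. The task reward is never queried, so the same output serves every task in the environment.

## 4 Theoretical Guarantees

We use the following measures of the complexity of an instance.

**Definition 4.1.** For $\delta>0$:

- $M(\delta)$ is the largest number of weights whose sets $\operatorname{Opt}_\delta(w)$ are pairwise disjoint.
- $N_{\rm in}(\delta)$ is the size of the smallest subset of $Q$ that meets every $\operatorname{Opt}_\delta(w)$.
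- $N_{\rm out}(\delta)$ is the fewest facets of a polytope $O$ with $Q\subseteq O\subseteq Q_\delta$.
- $N(\delta)=N_{\rm in}(\delta)+N_{\rm out}(\delta)$.

Thus $M$ counts mutually incompatible rewards, and $N$ counts the behaviors and trade-offs that matter at accuracy $\delta$. All four quantities are finite and nonincreasing in $\delta$, and $M(\delta)\le N_{\rm in}(\delta)$.

**Theorem 4.2 (Upper Bound).** *Let $\varepsilon\in(0,1]$, and let $\eta=\Theta\big(\varepsilon/(d^4\ln(d/\varepsilon))\big)$ be given by (2). For every instance and every $\eta$-accurate trainer, SAGE returns an $(\eta,\varepsilon)$-complete set of at most $M(\eta)$ rewards. It uses*
$$O\big(d^5\ln^2(d/\varepsilon)\big)\cdot N(\eta)$$
*training runs.*

The proof is in Appendices A–C. SAGE is deterministic and is not given $M$ or $N$. Our next result shows that every procedure must pay for $N$ on every instance. We charge for output candidates as well as runs, since candidates must be trained during selection.

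**Theorem 4.3 (Lower Bound).** *Let $0<\varepsilon\le1/6$ and $\eta\ge0$. Consider a procedure that accesses the MDP only through training runs. Suppose that, for every instance and $\eta$-accurate trainer, it outputs an $(\eta,\varepsilon)$-complete set with probability at least $2/3$. Let $n$ be its number of runs plus its number of candidates. Then on every instance, with an exact trainer,*
$$\mathbb E\,n=\Omega\!\left(\frac{N(6\varepsilon)}{d\ln(d/\varepsilon)}\right).$$
*If the procedure is deterministic, then $n\ge N(2\varepsilon)/2$.*

The proof is in Appendix D. The bound applies even to a procedure tuned for the instance at hand, provided that it remains correct on the others.

If we ask only whether a short list exists, the accuracy requirement improves from $d^4$ to $d$.

**Theorem 4.4 (Number of Candidates).** *Let $0<\eta\le1/2$ and $\varepsilon\ge100\,d\eta\ln(e/\eta)$. The size $K^\star$ of a smallest $(\eta,\varepsilon)$-complete set satisfies*
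$$M(\varepsilon)\le K^\star\le M(\eta).$$

The proof is in Appendix E.

## 5 Examples and Separations

This section compares SAGE with generators that ignore component returns, and shows that some loss of accuracy is unavoidable. The proofs are in Appendix F.

**Component Returns Can Save Exponentially Many Runs.** The next bound covers sampling from any fixed generator, followed by any selection rule. It also covers resampling guided by task returns.

**Proposition 5.1.** *For $0<\varepsilon\le1/8$, there is a distribution over instances with the following properties. Each instance has an exact trainer, satisfies $N(\delta)\le3d+2$ for all $\delta$, and has $\sup_w\mathcal J_\varepsilon(w)\ge5/8$. Any procedure that observes only task returns obtains a nonzero task return within $n$ runs with probability at most $n(4\varepsilon)^{d-1}$.*

On these instances SAGE needs $O(d^6\ln^2(d/\varepsilon))$ runs. On all instances, $N(\delta)=O_d(\delta^{-(d-1)/2})$ by the polytope approximation theorems of Dudley (1974) and Bronshtein and Ivanov (1975). For fixed $d$, SAGE therefore never needs more than $\tilde O(\varepsilon^{-(d-1)/2})$ runs, roughly the square root of the number required in Proposition 5.1.

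**Training Must Be About $d$ Times More Accurate Than the Target.**

**Proposition 5.2.** *There is an instance with $N(\delta)\le3d+2$ for all $\delta$ on which every $(\eta,\varepsilon)$-complete set has at least $2^{\lfloor d\eta/(4\varepsilon)\rfloor}$ elements, whenever $0<\eta\le\varepsilon<1/(2d)$.*

A list of polynomial length thus requires $\varepsilon/\eta=\Omega(d/\log d)$, which matches Theorem 4.4 up to logarithms.

## 6 Related Work

ORSO (Zhang et al., 2025) applies the model selection algorithm of Pacchiano et al. (2024) to a given list of rewards. Chen et al. (2026) allocate training over a given list by simulation optimization. Eureka (Ma et al., 2024) shows component statistics to a language model that proposes new rewards, and Bhamidipaty et al. (2026) study empirically how many candidates such a loop should try per round. Our results give guarantees for this generation step.

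Finding policies that approximately optimize every weighting is the problem of computing an approximate convex Pareto set (Diakonikolas and Yannakakis, 2008). With our normalization, it is essentially the problem of computing an $\varepsilon$-kernel (Agarwal et al., 2004). For an exact polytope and exact probes, the cost is governed by the numbers of vertices and facets (Dobkin et al., 1986). Optimistic linear support (Roijers et al., 2015) compares inner and outer approximations in multi-objective planning, and line 2 of SAGE follows that idea. Exact counts can explode under arbitrarily small perturbations of $Q$.

For approximation, the closest result is the analysis of the Chord algorithm by Daskalakis et al. (2016), which competes with the best number of calls on each instance for two objectives. Coverings by Macbeath regions (Arya et al., 2023) apply in every dimension but carry factors exponential in $d$. We know of no earlier bound in general dimension that is linear in the size of the best approximate description with polynomial overhead. Completeness also asks for more than a Pareto set does, because the guarantee must survive retraining.

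Several ingredients are classical. The determinant swaps come from barycentric spanners (Awerbuch and Kleinberg, 2008). The polar oracle is an instance of the equivalence of optimization and separation (Grötschel et al., 1988). Perturbing an objective so that its near-maximizers cluster is the idea behind Stegall's (1978) variational principle.

## 7 Conclusion

For weighted sums of components, a good candidate can be guaranteed by construction. The number of incompatible rewards governs the length of the list, and the number of behaviors and trade-offs governs the cost of finding it. Both facts follow from replacing arbitrary rewards with stable ones.

### 7.1 Limitations and Future Work

Our results are theoretical, and the constants are large. We assume that every combination of components can be optimized accurately within $\Pi$, which idealizes deep RL. We count training runs only. Line 2 of SAGE is a polytope containment test and may take time exponential in $d$.

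Theorems 4.2 and 4.3 evaluate $N$ at different accuracies. On smooth bodies the two values can differ by a factor exponential in $d$. Closing the gap between the accuracy loss $\tilde O(d^4)$ of SAGE and the necessary loss $\tilde\Omega(d)$ remains open.

## Appendix A: Calibration and Oracles

Write $R_P(w)=h_P(w)+h_P(-w)=(1+2\eta)R(w)$. The estimate $\hat x$ returned by $\mathrm{Train}(w)$ lies in $P$ and satisfies
$$h_P(w)-w\cdot\hat x\le3\eta R(w)\le R_P(w)/4.\tag{3}$$
An invertible affine change of coordinates, with the corresponding linear change of weights, preserves all gaps and complexity measures.

**Lemma A.1.** *With $O(d^2\ln d)$ runs, one can find coordinates in which $B\subseteq P\subseteq\rho B$ and $R_P(w)\le\kappa h_P(w)$ for all $w$.*

*Proof.* Let $x_0$ be the estimate from any run. For $j=1,\dots,d$, choose $w_j\ne0$ orthogonal to $x_i-x_0$ for all $i<j$, and train on $\pm w_j$. By (3), the two estimates differ by at least $R_P(w_j)/2$ in direction $w_j$. One of them, which we call $x_j$, therefore has
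$$|w_j\cdot(x_j-x_0)|\ge R_P(w_j)/4.$$
Let $T$ be the simplex with vertices $x_0,\dots,x_d$. The matrix with entries $w_j\cdot(x_i-x_0)$ is triangular, so
$$\operatorname{vol}P\le\frac{\prod_jR_P(w_j)}{|\det(w_1,\dots,w_d)|}\le4^d\,d!\operatorname{vol}T.$$

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $T$. Train on both signs of the linear part of each $\lambda_i$. If an estimate has $|\lambda_i|>2$, replace $x_i$ with it and repeat. Each replacement at least doubles the volume of $T\subseteq P$, so there are $O(d\ln d)$ replacements, each costing $O(d)$ runs.

At the end, (3) shows that each $\lambda_i$ has range at most $8$ on $P$. It vanishes somewhere on $P$, so $|\lambda_i|\le8$ there. Choose coordinates in which $T$ is regular and centered at $0$, with inradius $1$ and circumradius $d$. Then $B\subseteq P\subseteq8(d+1)d\,B=\rho B$.

Finally, every $x\in P$ satisfies $-x=\sum_i(8-\lambda_i(x))x_i$. The coefficients are nonnegative and sum to $\kappa-1$. Hence $h_P(-w)\le(\kappa-1)h_P(w)$. ∎

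We use these coordinates through Appendix C. Note that $B/\rho\subseteq P^\circ\subseteq B$.

**Lemma A.2.** *One run implements $\mathrm{Max}_P$, and $O(d\ln(d/\varepsilon))$ runs implement $\mathrm{Max}_{P^\circ}$.*

*Proof.* Put $\alpha_0=\alpha/2=3\kappa\eta$. By (3) and Lemma A.1, $w\cdot\hat x\ge(1-\alpha_0)h_P(w)$. This proves the first claim.

For the second, fix $x\ne0$ and start from $S=B$. Train on the centroid $g$ of $S$ to obtain an estimate $\hat x$.

- If $g\cdot\hat x>1$, intersect $S$ with $\{g':g'\cdot\hat x\le1\}$. This removes no point of $P^\circ$.
- Otherwise $(1-\alpha_0)g\in P^\circ$. Record this point, and intersect $S$ with $\{g':g'\cdot x\ge g\cdot x\}$.

Every half-space containing the centroid holds at least a fraction $1/e$ of the volume (Grünbaum, 1960). Each cut therefore multiplies the volume by at most $1-1/e$.

Let $g^\star\in P^\circ$ attain $\mu=h_{P^\circ}(x)\ge\|x\|/\rho$, and put $b=\alpha_0/(1+\rho)$. The set $S^\star=(1-b)g^\star+bP^\circ$ lies in $P^\circ$ and has volume at least $(b/\rho)^d\operatorname{vol}B$. Each of its points $g'$ satisfies
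$$g'\cdot x\ge(1-b)\mu-b\|x\|\ge(1-\alpha_0)\mu.$$
Stop when $\operatorname{vol}S<(b/\rho)^d\operatorname{vol}B$, which takes $O(d\ln(d/\varepsilon))$ cuts. Some point of $S^\star$ has then been removed, necessarily by a cut of the second kind. The best recorded point has value at least $(1-\alpha_0)^2\mu\ge(1-\alpha)\mu$. ∎

## Appendix B: Analysis of Stabilization

**Lemma B.1.** *Algorithm 1 halts after $O(d^3A)$ oracle calls. Its output satisfies $u\ne0$, $s(z_0,y)\le3\theta$, and*
$$\tfrac12\,s(z,y)\le s(z,p)\le\tfrac32\,s(z,y)\qquad\text{for all }p\in\operatorname{Cap}_Y(u),\ z\in Z.\tag{4}$$

*Proof.* We use the potential
$$\Psi=\ln|\det(a_1,\dots,a_d)|+\frac A\theta\,z_0\cdot y.$$

**Range of the potential.** All slacks lie in $[\theta,2+\rho]$, and all points of $Z$ have norm at most $\rho$. The absolute determinant starts at no less than $(\rho(2+\rho))^{-d}$. By Hadamard's inequality, it never exceeds $(\rho/\theta)^d$. The first term of $\Psi$ thus exceeds its initial value by at most $A$. So does the second, since $z_0\cdot y$ starts at no less than $1-\theta$ and never exceeds $1$.

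**Each update increases the potential.** A swap multiplies the absolute determinant by $|z\cdot b_j|/s(z,y)$. The swap condition says that this ratio exceeds $2$.

For a move, put $r_i=a_i\cdot(y'-y)$, so that $s(z_i,y')/s(z_i,y)=1-r_i>0$. For any $t>0$, the inequality $\ln(t(1-r))\le t(1-r)-1$ gives
$$-\ln(1-r)\ge tr-(t-1-\ln t).$$
Use $t=1$ for $i\ne j$ and $t=1+\sigma\beta$ for $i=j$. In the latter case $t-1-\ln t\le\beta^2$. The change in $\Psi$ is therefore
$$-\sum_i\ln(1-r_i)+\frac A\theta z_0\cdot(y'-y)\ \ge\ (u+\sigma\beta a_j)\cdot(y'-y)-\beta^2\ >\ \beta^2.$$

It follows that there are at most $2A/\beta^2=O(d^2A)$ updates. Each pass through lines 3 and 4 uses at most $4d$ oracle calls. Moreover, $\Psi$ has not decreased and its first term has gained at most $A$. Hence $z_0\cdot y$ has decreased by at most $\theta$, which gives $s(z_0,y)\le3\theta$.

**When no move is made.** The vectors $u$ and $u\pm\beta a_j$ are nonnegative combinations of points of $Z$. Their total coefficient is at most $(d+1+A)/\theta\le2A/\theta$. For each such vector $a$, we have $\alpha h_Y(a)\le\beta^2$. Since line 3 made no move,
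$$(u\pm\beta a_j)\cdot(p-y)\le3\beta^2\qquad\text{for all }p\in Y.$$
For $p\in\operatorname{Cap}_Y(u)$ we also have $u\cdot(p-y)\ge-\beta^2$. Subtracting gives
$$|a_j\cdot(p-y)|\le4\beta.\tag{5}$$

**When no swap is made.** Since line 4 made no swap, every $z\in Z$ satisfies
$$z\cdot(y\pm b_j/2)\le\frac{1+\theta}{1-\alpha}\le1+2\theta.$$
Hence
$$|z\cdot b_j|\le2(s(z,y)+\theta)\le4s(z,y).\tag{6}$$

Expand $p-y=\sum_j\big(a_j\cdot(p-y)\big)b_j$. By (5) and (6),
$$|z\cdot(p-y)|\le16d\beta\,s(z,y)=s(z,y)/2,$$
which is (4).

Finally, suppose that $u=0$, so that (4) holds for all $p\in Y$. Choose $z$ with $h_Y(z)=1$ and $z\cdot y\le0$, and choose $p\in Y$ with $z\cdot p=1$. Then $s(z,p)=\theta<s(z,y)/2$, a contradiction. ∎

## Appendix C: Proof of Theorem 4.2

**Each round is well defined.** We have $h_P(w)\,h_{P^\circ}(x)\ge w\cdot x>1+30\theta\ge(1-10\theta)^{-2}$, where the last step uses $\theta\le1/100$. One of the two factors exceeds $(1-10\theta)^{-1}$, so
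$$m\ge\frac{1-\alpha}{1-10\theta}\ge\frac1{1-9\theta}.$$
The anchor $z_0=(1-\alpha)a/m$ lies in $Y^\circ$, because $m\ge(1-\alpha)h_Y(a)$. It also satisfies $z_0\cdot y^0=1-\alpha\ge1-\theta$. Thus Lemma B.1 applies.

**The caps found on each side are disjoint.** Let $(u,y)$ be the output of the current round, and let $(u',y')$ be an earlier output for the same body $Y$. Line 2 ensures that $a\cdot y'\le1$. Hence $z_0\cdot y'\le1-9\theta$ and $s(z_0,y')\ge10\theta$. If a point $p$ belonged to both $\operatorname{Cap}_Y(u)$ and $\operatorname{Cap}_Y(u')$, Lemma B.1 would give
$$5\theta\le\tfrac12s(z_0,y')\le s(z_0,p)\le\tfrac32s(z_0,y)\le4.5\,\theta,$$
which is impossible.

**Rounds with $Y=P$.** If $p\in\operatorname{Opt}_\eta(u)$, then $h_P(u)-u\cdot p\le2\eta R(u)\le\alpha h_P(u)$. Therefore
$$\operatorname{Opt}_\eta(u)\subseteq\operatorname{Cap}_P(u).\tag{7}$$
The sets $\operatorname{Opt}_\eta(u)$ for $u\in U$ are thus pairwise disjoint. There are at most $M(\eta)\le N_{\rm in}(\eta)$ such rounds.

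**Rounds with $Y=P^\circ$.** Take a polytope $O$ with $N_{\rm out}(\eta)$ facets and $Q\subseteq O\subseteq P$. Since $V=h_P-\eta R\ge(1-\alpha)h_P$, we have $(1-\alpha)P\subseteq O$. We can therefore write $O=\{x:o_k\cdot x\le1\text{ for all }k\}$ with $(1-\alpha)o_k\in P^\circ$.

The inclusion $O\subseteq P$ gives $\max_ko_k\cdot u\ge h_{P^\circ}(u)$ for every $u$. Every cap of $P^\circ$ thus contains one of the points $(1-\alpha)o_k$. By disjointness, there are at most $N_{\rm out}(\eta)$ such rounds.

In total there are at most $N(\eta)$ rounds. By Lemmas A.2 and B.1, each costs $O(d^5\ln^2(d/\varepsilon))$ runs, which also covers the cost of calibration.

**The output is complete.** Fix $w$, scaled so that $h_P(w)=1$, and choose $x\in P$ with $w\cdot x=1$. At termination, some $y\in X_P$ has $w\cdot y>1-30\theta$. Otherwise the pair $(w/(1-30\theta),\,x)$ would satisfy the conditions of line 2.

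Let $u\in U$ be the weight returned with this $y$, and let $p\in\operatorname{Opt}_\eta(u)$. By (4) and (7),
$$V(w)-w\cdot p\le s(w,p)\le\tfrac32\cdot31\theta.$$
Also $R(w)=R_P(w)/(1+2\eta)\ge1/2$. Hence $\operatorname{gap}_w(p)\le93\theta\le\varepsilon$, and $u$ substitutes for $w$. ∎

## Appendix D: Proof of Theorem 4.3

Fix an instance and an exact trainer. Let $W$ be the set of weights that the procedure trains on or outputs, and define
$$O(W)=\{x:u\cdot x\le V(u)\text{ for all }u\in W\}\supseteq Q.$$
If the output is complete, then choosing one exact optimizer per candidate gives a set that meets every $\operatorname{Opt}_\varepsilon(w)$. In that case $|W|\ge N_{\rm in}(\varepsilon)$.

**Hiding a policy.** Fix $x\notin Q_{2\varepsilon}$, and choose $w$ with $t=w\cdot x-V(w)>2\varepsilon R(w)$. Add an initial action that ends the episode with component returns $x$. Extend $\Pi$ by the policy that takes this action, and by mixtures with it. The new body is $\operatorname{conv}(Q\cup\{x\})$. An exact trainer for it can answer as before whenever $u\cdot x\le V(u)$.

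Run the procedure on both instances with the same randomness. On the event $x\in O(W)$, the executions coincide, and every candidate still has an exact optimizer in $Q$. In the new instance, that optimizer has gap at least
$$\frac{t}{R(w)+t}>\frac{2\varepsilon}{1+2\varepsilon}\ge\varepsilon$$
for $w$, so the output is not complete. Therefore
$$\Pr[x\in O(W)]\le1/3\qquad\text{for every }x\notin Q_{2\varepsilon}.\tag{8}$$
For a deterministic procedure, this gives $O(W)\subseteq Q_{2\varepsilon}$. Hence $n\ge N_{\rm out}(2\varepsilon)$, and $2n\ge N(2\varepsilon)$.

**Randomized procedures.** Use the norm with unit ball $Q-Q$. The body $Q_1$ lies in a ball of radius $2$, so it has an $\varepsilon/(d+1)$-net $\Gamma$ of size at most $(1+4(d+1)/\varepsilon)^d$.

Run $k=\lceil\log_3(8|\Gamma|)\rceil$ independent copies of the procedure. Let $W'$ be the union of their sets $W$. By (8), a union bound and Markov's inequality, the following events have probability at least $7/8$, $7/8$ and $1/2$, respectively:

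- $O(W')$ contains no point of $\Gamma\setminus Q_{2\varepsilon}$;
- some copy outputs a complete set;
- $|W'|\le2k\,\mathbb E n$.

Fix an outcome in which all three hold, and suppose that $O(W')\not\subseteq Q_{6\varepsilon}$. By convexity, $O(W')$ contains a boundary point $x$ of $Q_{6\varepsilon}$, with $w\cdot x=V(w)+6\varepsilon R(w)$ for some $w\ne0$. It then contains $S=(1-\varepsilon)x+\varepsilon Q\subseteq Q_1$.

The centroid $c$ of any convex body $Q$ satisfies $-(Q-c)\subseteq d(Q-c)$. Hence $Q$ contains a ball of radius $1/(d+1)$, and $S$ contains a point of $\Gamma$. Every point $x'\in S$ has
$$w\cdot x'\ge V(w)+\big(6\varepsilon(1-\varepsilon)-\varepsilon\big)R(w)\ge V(w)+4\varepsilon R(w).$$
This contradicts the first event. So $O(W')\subseteq Q_{6\varepsilon}$, and $N(6\varepsilon)\le2|W'|\le4k\,\mathbb En$. ∎

## Appendix E: Proof of Theorem 4.4

One candidate cannot substitute for two weights with disjoint sets $\operatorname{Opt}_\varepsilon$. This proves the lower bound.

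For the upper bound, we use the universal barrier. Every convex body $D\subset\mathbb R^d$ has a self-concordant barrier $F$ with parameter $d$ (Lee and Yue, 2021). Write $\|h\|_y^2=h^\top\nabla^2F(y)h$ and $\omega(t)=t-\ln(1+t)$. For interior points $y$, such a barrier has the following properties (Nesterov, 2004, Chapter 4):

- **(B1)** $\nabla F(y)\cdot(x-y)\le d$ for all $x\in D$.
- **(B2)** $F(x)\ge F(y)+\nabla F(y)\cdot(x-y)+\omega(\|x-y\|_y)$ for all interior $x$.
- **(B3)** $y+h\in D$ whenever $\|h\|_y\le1$.

In this appendix, set $\theta=22d\eta$, $D=Q_\theta$ and $L=\ln(1+1/\theta)$.

**Constructing a stable substitute.** For $x,y\in Q$, the point $x+(1+\theta)(y-x)$ lies in $D$. By (B1), the derivative of $t\mapsto F(x+t(y-x))$ on $[0,1]$ is at most $d/(1+\theta-t)$. Integrating gives $F(y)-F(x)\le dL$.

Given $w$ with $R(w)=1$, let $y$ maximize $F(x)+(d/\theta)\,w\cdot x$ over $Q$, and set
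$$u=\nabla F(y)+(d/\theta)\,w.$$
Comparing $y$ with a maximizer of $w$ gives $\operatorname{gap}_w(y)\le\theta L$. By (B1), $\theta R(\nabla F(y))\le d$, so $R(u)\le2d/\theta$. By (B2) and the choice of $y$,
$$\omega(\|p-y\|_y)\le u\cdot(y-p)\qquad\text{for all }p\in Q.$$
Since $D$ is bounded, $\|\cdot\|_y$ is a norm, and so $u\ne0$.

If $p\in\operatorname{Opt}_\eta(u)$, the right side is at most $2d\eta/\theta=1/11<\omega(1/2)$. Then (B3) gives $y\pm2(p-y)\in D$. Equivalently, for every $z\neq0$,
$$\tfrac12\big(\operatorname{gap}_z(y)+\theta\big)\le\operatorname{gap}_z(p)+\theta\le\tfrac32\big(\operatorname{gap}_z(y)+\theta\big).\tag{9}$$

**Building the list.** While some $w$ has no substitute in the list, add the weight $u$ constructed from it. Suppose that $\operatorname{Opt}_\eta(u)$ shares a point $p$ with $\operatorname{Opt}_\eta(u')$ for an earlier $u'$. Apply (9) twice for $u'$ and once for $u$. Every $p'\in\operatorname{Opt}_\eta(u')$ then satisfies
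$$\operatorname{gap}_w(p')\le3\big(\operatorname{gap}_w(p)+\theta\big)\le\tfrac92\theta(1+L)\le100\,d\eta\ln(e/\eta)\le\varepsilon.$$
So $u'$ already substitutes for $w$, a contradiction. The sets $\operatorname{Opt}_\eta(u)$ are therefore pairwise disjoint, and the process ends with a complete set of at most $M(\eta)$ weights. ∎

## Appendix F: Proofs of Propositions 5.1 and 5.2

Any polytope is the set $Q$ of an MDP with a single decision. Each action leads to a terminal state labeled by one vertex, and the components read the coordinates of that label. Both instances below are bipyramids over a $(d-1)$-simplex. They have $d+2$ vertices and $2d$ facets, so $N(\delta)\le3d+2$.

*Proof of Proposition 5.1.* Let $h=4\varepsilon$. Take a $(d-1)$-simplex in $e_d^\perp$ that contains the unit ball of that hyperplane, and add the vertices $-e_d$ and $he_d$. The terminal state for $he_d$ carries a flag that gives task return $1$. All other actions give task return $0$. The trainer returns a deterministic optimal action.

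A policy with task return $q$ has gap at least $(1-q)h/(1+h)$ for $w=e_d$. Hence $\mathcal J_\varepsilon(e_d)\ge1-(1+h)/4\ge5/8$.

The vertex $he_d$ is optimal for $u=(u_\perp,u_d)$ only if $\|u_\perp\|\le hu_d$. These directions form a spherical cap of angular radius $\arctan h$, whose normalized measure is at most $h^{d-1}$.

Now apply a uniformly random rotation to the vertex labels. This changes only the transitions. Condition on the procedure's randomness. Until its first success it observes only zeros, so it follows a sequence of weights that is independent of the rotation. A union bound over the first $n$ of these weights proves the claim. ∎

*Proof of Proposition 5.2.* Let $Q=\operatorname{conv}\{0,e_1,\dots,e_d,\mathbf 1\}$ and $k=\lfloor d\eta/(4\varepsilon)\rfloor$. We may assume that $k\ge1$. For each $S\subseteq\{1,\dots,d\}$ of size $k$, define $w_S=-b$, where
$$b_i=\frac1{2d}+\frac{\mathbf 1\{i\in S\}}{2k}.$$
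Then $\operatorname{gap}_{w_S}(x)=b\cdot x$. Since $\varepsilon<1/(2d)$, the only vertex in $\operatorname{Opt}_\varepsilon(w_S)$ is $0$.

Suppose that $u$ substitutes for $w_S$. Then $0$ is also the only vertex in $\operatorname{Opt}_\eta(u)$. After scaling, $u=-a$ with $\sum_ia_i=1$ and $a_i>\eta$ for all $i$. The point $(\eta/a_i)e_i$ lies in $\operatorname{Opt}_\eta(u)$, so $b_i\eta/a_i\le\varepsilon$. For $i\in S$ this gives
$$a_i\ge\frac{\eta}{2k\varepsilon}\ge\frac2d.$$
At most $d/2$ coordinates of $a$ are this large. One candidate therefore substitutes for at most $\binom{\lfloor d/2\rfloor}{k}\le2^{-k}\binom dk$ of the weights $w_S$, and a complete set needs at least $2^k$ candidates. ∎
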